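# A Second-Order Berry–Esseen Theorem for Quadratic Forms and the Mis-Selection Error in Linear Regression Models

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Selection rules built on F-type tests are calibrated under normality. We bound the effect of non-normal errors for arbitrary fixed designs, with constants that depend neither on the sample size nor on the number of regressors. The errors are independent and centred, with common variance and bounded kurtosis. They may be skewed or lattice-valued.

The main theorem concerns a quadratic form whose matrix $A$ has Frobenius norm one. If $A$ keeps a fixed Frobenius distance from the matrices of rank at most eight, the Kolmogorov distance to the corresponding Gaussian form is at most a constant times
$$\Lambda=\sum_i a_{ii}^2+\sum_i\Big(\sum_j a_{ij}^2\Big)^2+\sum_{i,j}|a_{ij}|^3 .$$
This is the exact worst-case order for every such matrix with nonnegative off-diagonal entries. The number eight cannot be lowered, and we find the best bound in terms of $\Lambda$ for each smaller rank. For regression tests with at least five numerator and five residual degrees of freedom, we obtain a second-order bound for the probability of rejecting a true submodel. At a fixed level, this probability differs from the nominal one by at most a constant times the largest leverage. With four or fewer numerator degrees of freedom this is false.

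**Keywords:** Linear Regression; Model Selection; F-Test; Quadratic Forms; Berry–Esseen Bounds

## 1. Introduction

Liebscher [1] proposed to test every submodel of a linear regression model against the full model and to select the simplest one that is not rejected. The purpose of the rule is to keep the mis-selection error at a prescribed level $\alpha$ without assuming normal errors. For a fixed number of bounded regressors, Theorem 3.1 of [1] shows that the true submodel is rejected with probability $\alpha(1+o(1))+O(n^{-1/2})$. We ask how large the deviation from $\alpha$ really is, and how it depends on the design when the number of regressors is unrestricted.

This is a form of the old question of how robust the F-test is. From moment calculations, Box and Watson [2] concluded that the answer depends on the dispersion of the leverages. The literature is surveyed in [3], and [4] is a recent contribution. A rigorous answer requires comparing a quadratic form in independent variables with the same form in normal variables. Its matrix may have a few large eigenvalues, many small ones, or both.

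The general bounds of Götze and Tikhomirov [5], and the bounds for normal approximation of Shao and Zhang [6], are at best of order $n^{-1/2}$. Higher accuracy is known in particular regimes. For a fixed form evaluated at a sum of i.i.d. vectors, the rate $n^{-1}$ was proved by Bentkus and Götze [7] in dimension at least nine and by Götze and Zaitsev [8] in dimension at least five. The work closest to ours is that of Götze and Tikhomirov [9], on i.i.d. variables and matrices with zero diagonal. Their bounds are typically of order $n^{-1}$, but they depend on the size of the thirteenth eigenvalue, which tends to zero after normalisation when both degrees of freedom of a test grow. In the asymptotically normal regime, an Edgeworth expansion under six moments is given in [10].

We prove one inequality for all these regimes. The contributions are the following.

1) We obtain a second-order bound for forms of arbitrary dimension, with a diagonal, in non-identically distributed variables with four moments. No single eigenvalue has to be large, and no Cramér condition is imposed (Theorem 2.1).

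2) We determine exactly how much rank this bound needs, and we give matching lower bounds for individual matrices (Theorem 4.1).

3) We bound the overfitting error of the selection rule uniformly in the parameter, for every design, when both degrees of freedom are at least five (Theorem 3.1). The bound is attained in balanced one-factor layouts with any number $k\ge5$ of groups, and five numerator degrees of freedom are necessary (Theorem 4.2).

The proofs use Götze's symmetrisation inequality [11], an averaging device for characteristic functions familiar from the work of Esseen and Halász (see [12]), and a mean value estimate for lattices due to Götze and Margulis [13]. We apply the last of these as in [8]. Two further steps remove the dependence on the dimension. Random thinning reduces an arbitrary matrix to a well-conditioned matrix of bounded size. Gaussian integration by parts then controls the third-moment terms.

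Section 2 contains the model and the theorem on quadratic forms. The selection rule is treated in Section 3 and the lower bounds in Section 4. All proofs are collected in Section 5.

## 2. Models and Quadratic Forms

The master model is
$$Y=X\beta+\sigma\xi ,$$
where $X\in\mathbb R^{n\times k}$ is a fixed matrix of rank $k<n$ and $\sigma>0$.

**Assumption $\mathcal M(\kappa)$.** The variables $\xi_1,\dots,\xi_n$ are independent, with $\mathbb E\xi_i=0$, $\mathbb E\xi_i^2=1$ and $\mathbb E\xi_i^4\le\kappa$. □

A submodel $\nu$ is a linear subspace $\Theta_\nu\subset\mathbb R^k$ of dimension $l=l(\nu)$. Let $H$ and $H_\nu$ be the orthogonal projections onto $X\mathbb R^k$ and $X\Theta_\nu$. For $l<k$ put
$$P=H-H_\nu,\qquad Q=I-H_\nu,\qquad r_1=k-l,\qquad r_2=n-k,\qquad N=r_1+r_2 .$$
The statistic of [1] is
$$\bar M_n(\nu)=N\,|PY|^2/|QY|^2 ,$$
where $|\cdot|$ is the Euclidean norm and $0/0=0$. It is an increasing function of the classical F-statistic. If $\beta\in\Theta_\nu$, then
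$$\{\bar M_n(\nu)>N\theta\}=\{\xi^T(P-\theta Q)\xi>0\}.\tag{1}$$

We therefore study general symmetric matrices $A=(a_{ij})$. Put $w_i=\sum_ja_{ij}^2$ and
$$\Lambda_1=\sum_ia_{ii}^2,\qquad \Lambda_2=\sum_iw_i^2,\qquad \Lambda_3=\sum_{i,j}|a_{ij}|^3,\qquad \Lambda=\Lambda(A)=\Lambda_1+\Lambda_2+\Lambda_3 .$$
Let $Z$ be a standard normal vector in $\mathbb R^n$, and define
$$\Delta=\sup_y\big|\mathbb P\{\xi^TA\xi\le y\}-\mathbb P\{Z^TAZ\le y\}\big| .$$
The eigenvalues of $A$ are ordered so that $|\lambda_1|\ge|\lambda_2|\ge\cdots$.

**Assumption $\mathcal R(q,\rho)$.** $\|A\|_F=1$ and $\sum_{j\ge q}\lambda_j^2\ge\rho>0$. □

Equivalently, the normalised matrix has Frobenius distance at least $\sqrt\rho$ from all matrices of rank less than $q$. All its eigenvalues may be small.

**Theorem 2.1.** Let $\mathcal M(\kappa)$ hold. The constants $C$ below depend only on $\kappa$ and $\rho$.

1) If $\mathcal R(q,\rho)$ holds for some $q\in\{1,\dots,9\}$, then $\Delta\le C\,\omega_q(\Lambda)$, where
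$$\omega_q(\Lambda)=\begin{cases}\Lambda^{q/8}&\text{for }q\le7,\\ \Lambda\ln(e+1/\Lambda)&\text{for }q=8,\\ \Lambda&\text{for }q=9.\end{cases}$$

2) Let $\mathcal R(5,\rho)$ hold, and let $\Pi$ be an orthogonal projection of rank at most eight which commutes with $A$. Then
$$\Delta\le C\Big(\sum_i\Pi_{ii}^2+\|A-\Pi A\|_F^2\Big).$$

The term $\Lambda_3$ is the Lyapunov fraction that would arise if the products $\xi_i\xi_j$ were independent. We always have $\Lambda\ge1/n$, and $\Lambda=O(1/n)$ whenever all entries are $O(1/n)$.

## 3. The Selection Rule

A finite family of submodels, including the full model, is given. Each submodel has a complexity $d(\nu)$ and a level $\alpha=\alpha(d(\nu))$. A proper submodel is *admissible* if $\bar M_n(\nu)\le\psi$, and the full model is always admissible. The rule of [1] selects an admissible model $\nu^*$ of least complexity and breaks ties by the largest p-value.

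In [1], $\psi$ is the $(1-\alpha)$-quantile of $\chi^2_{r_1}$. Since $k$ may be comparable to $n$ here, we use the exact normal-theory value. Thus $\psi=N\theta$, where $\theta$ is the $(1-\alpha)$-quantile of the Beta$(r_1/2,r_2/2)$ distribution. As in [1], (m1) denotes the event that the true submodel $\nu$ is not admissible. It contains the overfitting event $\{d(\nu^*)>d(\nu)\}$.

The design enters through
$$G=(g_{ij})=P-\frac{r_1}{N}Q,\qquad v=\frac{r_1r_2}{N},\qquad \mathcal L_\nu=\frac1v\sum_ig_{ii}^2+\frac1{v^{3/2}}\sum_{i,j}|g_{ij}|^3 .$$
The first term of $\mathcal L_\nu$ is a leverage dispersion of the type found in [2].

**Theorem 3.1.** Let $\mathcal M(\kappa)$ hold, let $r_1,r_2\ge5$, and let $0<\alpha\le1/2$. Then, for every design and all $\beta\in\Theta_\nu$ and $\sigma>0$,
$$\big|\mathbb P\{(m1)\}-\alpha\big|\le C\Big(\mathcal L_\nu+\frac{\ln^2(1/\alpha)}{N}\Big),\tag{2}$$
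where $C$ depends only on $\kappa$. The left-hand side is also at most $C\ln^2(1/\alpha)\max_iH_{ii}$.

Consequently the probability of overfitting exceeds $\alpha$ by at most the right-hand side of (2), whatever the complexity grading.

**Example 1.** Take the one-factor ANOVA model with $k$ groups of size $m\ge2$, and the submodel $\beta=0$. Here $g_{ij}=1/m$ for distinct observations in the same group, and $g_{ij}=0$ otherwise. Hence $v=k(1-1/m)$ and $\mathcal L_\nu=1/(m\sqrt v)$. For $k\ge5$ and fixed $\alpha$, the error is $O(1/(m\sqrt k))$, uniformly in $k$ and $m$. □

**Example 2.** Let $S$ be a symmetric conference matrix of order $n\ge10$. This means that $S$ has zero diagonal, entries $\pm1$ elsewhere, and $S^2=(n-1)I$. Take a design with $H=\frac12(I+S/\sqrt{n-1})$, and the submodel $\beta=0$. Then $\mathcal L_\nu=(n(n-1))^{-1/2}$. For fixed $\alpha$ the error is $O(1/n)$, although $k=n/2$ and every leverage equals $1/2$. □

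In the setting of [1] we also obtain the total probability of mis-selection. Write $B_{n4}=\max_j\sum_ix_{ij}^4$.

**Corollary 3.2.** Fix $k$, $\beta$, $\sigma$, the graded family and levels in $(0,1/2)$. Let $\mathcal M(\kappa)$ hold, and let $X^TX/n$ converge to a regular matrix. Suppose that $\beta\in\Theta_\nu$, that $k-l(\nu)\ge5$, and that no other submodel of complexity at most $d(\nu)$ contains $\beta$. Then, with either choice of critical values,
$$\mathbb P\{\nu^*\ne\nu\}=\alpha(d(\nu))+O(B_{n4}n^{-2}).$$
For bounded regressors the remainder is $O(1/n)$.

## 4. Lower Bounds

A Rademacher variable takes the values $\pm1$ with equal probabilities.

**Theorem 4.1.** 1) There is an absolute constant $c>0$ such that the following holds for every symmetric $A$ with $\|A\|_F=1$. Rademacher variables give $\Delta\ge c(\Lambda_1+\Lambda_2)$. If $a_{ij}\ge0$ for all $i\ne j$, then $\Delta\ge c\Lambda$ for some i.i.d. variables satisfying $\mathcal M(2)$.

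2) For each $q\le8$ there are $\rho,c>0$ and a sequence of forms satisfying $\mathcal R(q,\rho)$ and $\mathcal M(3)$ such that $\Lambda\to0$ and $\Delta\ge c\,\omega_q(\Lambda)$.

Thus every case of Theorem 2.1, part 1), is optimal.

**Theorem 4.2.** Consider Example 1 with Rademacher errors, and let
$$e(k,m)=\sup_{0.01\le\alpha\le0.05}\big|\mathbb P\{(m1)\}-\alpha\big| .$$

1) There are absolute constants $c,C>0$ with $c\le m\sqrt k\,e(k,m)\le C$ for all $k\ge5$ and $m\ge2$.

2) If $k\le4$, then $\limsup_{m\to\infty}m\,e(k,m)=\infty$. Hence both bounds of Theorem 3.1 fail for $r_1\le4$.

In particular, Theorem 3.1 does not cover the simulations in [1], where $k=4$. If $n\ge k+9$, the condition on the degrees of freedom can be enforced for all proper submodels by adding four linearly independent columns to $X$ when computing $H$.

## 5. Proofs

The letters $c,C$ denote positive constants which may change from line to line. Unless stated otherwise, they depend only on $\kappa$ and $\rho$. We write $\|\cdot\|_p$ for the $L^p$-norm of a random variable and $\|\cdot\|$ for the operator norm. Throughout, $q\le9$ and $t\ge0$, and
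$$f(x)=e^{\mathrm it\,x^TAx},\qquad \tau=2\mathrm it,\qquad \varphi(t)=\mathbb Ef(\xi),\qquad\varphi_0(t)=\mathbb Ef(Z).$$

We need one result from the geometry of numbers. For a lattice $\Gamma$ of full rank in $\mathbb R^q\times\mathbb R^q$, let $\mathrm a(\Gamma)$ be the supremum of $1/\det\Gamma'$ over all sublattices $\Gamma'$ of ranks $1,\dots,2q$. The group $SL(2,\mathbb R)$ acts on the pairs $(x,y)\in\mathbb R^q\times\mathbb R^q$. Let $k_\theta$ be the rotation by the angle $\theta$. For $q\ge5$ and every $g\in SL(2,\mathbb R)$,
$$\int_0^{2\pi}\mathrm a(gk_\theta\Gamma)^{1/2}\,d\theta\le C_q\,\mathrm a(\Gamma)^{1/2}\|g\|^{q/2-2}.\tag{3}$$
This is the estimate of Götze and Margulis with exponent $1/2$; see [13] and Lemma 8.2 of [8].

Let $\mathcal N(\Gamma)$ be the number of lattice points in the closed unit ball. If $\det\Gamma$ lies between two positive constants, then $\mathcal N(\Gamma)$ and $\mathrm a(\Gamma)$ are comparable. This is a standard consequence of Minkowski's theorem on successive minima (see Section 7 of [8]).

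**Lemma 5.1.** Let $R\ge1$, and let $W,W'$ be independent vectors in $\mathbb Z^q$ with characteristic function $\exp\{-R^2\sum_{a\le q}(1-\cos u_a)\}$. Let $M$ be a $q\times q$ matrix with $\|M\|,\|M^{-1}\|\le K$. Put $\vartheta_M(s)=\mathbb Ee^{\mathrm isW^TMW'}$, which is positive. Then, with $C=C(K)$:

1) $\vartheta_M(s)\le C(1+R^2s)^{-q}$ for $0\le s\le1/R$.

2) $\int_{1/R}^1\vartheta_M(s)^{1/2}s^{-1}ds\le CR^{-2}$ if $q\ge5$.

**Proof.** The coordinates of $W$ are independent differences of Poisson variables. Fourier inversion gives, for $j\in\mathbb Z$,
$$\mathbb P\{W_1=j\}\,e^{|j|/R}\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{R^2(\cosh(1/R)\cos u-1)}du\le\frac CR .$$
Put $\Gamma=M^T\mathbb Z^q\times2\pi\mathbb Z^q$ and $g_{R,s}(x,y)=(x/R,\,R(y-sx))$. We integrate over $W'$ and use $1-\cos u\ge c\operatorname{dist}(u,2\pi\mathbb Z)^2$. This yields
$$\vartheta_M(s)\le CR^{-q}\sum_{z\in g_{R,s}\Gamma}e^{-c|z|}\le CR^{-q}\,\mathcal N(g_{R,s}\Gamma).$$
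The last step holds because a cube of diameter one contains at most $\mathcal N$ lattice points.

Let $s\le1/R$ and $|g_{R,s}(x,y)|\le1$. Then $|y|\le2$, so $y=0$, and $|x|\le\min\{R,1/(Rs)\}$. Therefore
$$\mathcal N(g_{R,s}\Gamma)\le C\min\{R,1/(Rs)\}^q,\tag{4}$$
which proves 1).

For 2), let $j\le R$ be a positive integer. Write $s\in[1/(j+1),1/j]$ as $s=1/j-u/j^2$ with $u=\tan\theta\in[0,1]$, and put $T=R/j\ge1$. Then $g_{R,s}=g_{T,-u}\,g_{j,1/j}$, and
$$g_{T,-u}=\begin{pmatrix}\cos\theta&T^{-2}\sin\theta\\0&1/\cos\theta\end{pmatrix}g_{T,0}\,k_\theta .$$
The triangular matrix and its inverse are bounded. By (4), $\mathcal N(g_{j,1/j}\Gamma)\le C$. Applying (3) to the lattice $g_{j,1/j}\Gamma$, we obtain
$$\int_{1/(j+1)}^{1/j}\vartheta_M(s)^{1/2}\frac{ds}s\le CR^{-q/2}j^{-1}T^{q/2-2}=CR^{-2}j^{1-q/2}.$$
For $q\ge5$ these bounds are summable in $j$. □

Let $e_q(B)$ denote the sum of the squares of all $q\times q$ minors of a matrix $B$. In the next three lemmas we assume
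$$\mathcal R(q,\rho)\quad\text{and}\quad\Lambda\le L\le c_0,\tag{5}$$
where $c_0>0$ is a sufficiently small constant.

**Lemma 5.2.** There are disjoint sets $I_1,I_1',\dots,I_{10},I_{10}'\subset\{1,\dots,n\}$ with $e_q(A_{I_b\times I_b'})\ge c$ for all $b$.

**Proof.** By the Cauchy–Binet formula,
$$e_q(A)=\sum_{j_1<\dots<j_q}\lambda_{j_1}^2\cdots\lambda_{j_q}^2\ge\rho^q/q! .$$
For index sets $S,T$ of size $q$ we have $(\det A_{S\times T})^2\le q!\sum_\pi\prod_{i\in S}a_{i\pi(i)}^2$, where $\pi$ runs over the bijections $S\to T$. Hence the pairs with $i\in S\cup T$ contribute at most $Cw_i$ to $e_q(A)$. The pairs with $S\cap T\neq\emptyset$ contribute at most $C(\Lambda_1+\Lambda_2)$.

Assign each index independently and uniformly to one of the twenty sets. Then $e_q(A_{I_b\times I_b'})$ has mean at least $20^{-2q}(\rho^q/q!-CL)$. Reassigning the index $i$ changes it by at most $Cw_i$. By the Efron–Stein inequality its variance is at most $CL$. Chebyshev's inequality shows that a suitable assignment exists. □

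Put $J_b=I_b\cup I_b'$, and let $\mathbb E_b$ denote integration over the coordinates in $J_b$.

**Lemma 5.3.** Let the variables $x_i$, $i\in J_b$, satisfy $\mathcal M(\kappa)$. Let $\Phi_b(t)$ be the supremum of $|\mathbb E_bf(x)|$ over all values of the remaining coordinates. Then
$$\Phi_b(t)\le C(1+t)^{-q/2}\qquad\text{for }t\le L^{-1/2},\tag{6}$$
$$\int_{L^{-1/2}}^{1/(2L)}\Phi_b(t)\frac{dt}t\le CL\qquad\text{if }q\ge5.\tag{7}$$

**Proof.** Write $I=I_b$, $I'=I_b'$ and $B=A_{I\times I'}$. Let $f_i$ be the characteristic function of $x_i$, and let $\tilde x_i$ be the difference of two independent copies of $x_i$. The form equals $2x_I^TBx_{I'}$ plus a function of $x_I$ plus a function of $x_{I'}$. The Cauchy–Schwarz inequality therefore gives
$$\Phi_b(t)^2\le\mathbb E\prod_{i\in I}\big|f_i\big(2t(B\tilde x_{I'})_i\big)\big|.\tag{8}$$

*Thinning.* Let $U\in\mathbb R^I$ and $V\in\mathbb R^{I'}$ have independent coordinates, the $i$-th being a copy of $\tilde x_i$ with probability $L$ and zero otherwise. Then
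$$\mathbb E\cos(U^Ty)=\prod_{i\in I}\big(1-L(1-|f_i(y_i)|^2)\big)\ge1-L\sum_{i\in I}\big(1-|f_i(y_i)|^2\big).$$
Since $|z|\le e^{-(1-|z|^2)/2}$, it follows that
$$\prod_{i\in I}|f_i(y_i)|\le\exp\Big\{-\frac1{2L}\mathbb E\big(1-\cos(U^Ty)\big)\Big\}.\tag{9}$$
The same inequality holds for $I'$ and $V$.

*A random matrix of bounded size.* Let $\mathbf U=(U_1,\dots,U_q)$ and $\mathbf V=(V_1,\dots,V_q)$ consist of independent copies of $U$ and $V$. Put $M=L^{-1}\mathbf U^TB\mathbf V$.

We have $\sum_i w_i^{3/2}\le\Lambda_2^{1/2}\le L^{1/2}$ and $\mathbb E|BV|^4\le C(L^2+L\Lambda_2)\le CL^2$. By Rosenthal's inequality,
$$\sum_i\mathbb E|(BV)_i|^3\le C\Big(L^{3/2}\sum_iw_i^{3/2}+L\Lambda_3\Big)\le CL^2,$$
$$\mathbb E|U^TBV|^3\le C\Big(L^{3/2}\,\mathbb E|BV|^3+L\sum_i\mathbb E|(BV)_i|^3\Big)\le CL^3 .$$
So the entries of $M$ have bounded third moments. Each product in the expansion of $\det M$ has independent factors, and hence $\|\det M\|_3\le C$.

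A $q\times q$ matrix with i.i.d. rows of second-moment matrix $\Sigma$ has expected squared determinant $q!\det\Sigma$. Both $U$ and $V$ have covariance $2L$ times the identity. Using this fact twice, together with the Cauchy–Binet formula, we get
$$\mathbb E(\det M)^2=4^q(q!)^2e_q(B)\ge c .$$
Hölder's and Markov's inequalities now provide constants $K$ and $p\in(0,1/2]$ such that the event $\mathcal G=\{\|M\|,\|M^{-1}\|\le K\}$ has probability at least $2p$.

The event $\{\mathbb P(\mathcal G\mid\mathbf U)\ge p\}$ has probability at least $p$. Let $\mathbb E^*$ refer to drawing $\mathbf U$ conditionally on this event, and then $\mathbf V$ conditionally on $\mathbf U$ and $\mathcal G$. Put $R^2=p/(2qL)$, so that $R\ge1$ for small $c_0$. By (9),
$$\prod_{i\in I}|f_i(y_i)|\le\exp\Big\{-\mathbb E^*R^2\sum_{a\le q}\big(1-\cos(U_a^Ty)\big)\Big\}.\tag{10}$$
The analogous bound holds for $I'$ and $\mathbf V$, conditionally on $\mathbf U$.

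*Reduction to Lemma 5.1.* For a bounded function $F$ of two independent arguments, Jensen's and Minkowski's inequalities give
$$\big(\mathbb Ee^{-\mathbb E^*F}\big)^{1/2}\le\mathbb E^*\big(\mathbb Ee^{-F}\big)^{1/2}.$$
Moreover, $\exp\{-R^2\sum_a(1-\cos U_a^Ty)\}=\mathbb E_We^{\mathrm i(\mathbf UW)^Ty}$. We insert (10) into (8), apply these two facts, and integrate over $\tilde x$. This gives
$$\Phi_b(t)\le\mathbb E^*\Big(\mathbb E_W\prod_{j\in I'}\big|f_j\big(2t(B^T\mathbf UW)_j\big)\big|^2\Big)^{1/2}.$$
Using $|f_j|^2\le|f_j|$ and repeating the step with $\mathbf V$, we arrive at
$$\Phi_b(t)\le\mathbb E^*\,\vartheta_M(2Lt)^{1/2}.$$

Here $R^2\cdot2Lt=pt/q$ and $1/(2LR)\ge L^{-1/2}$. Part 1) of Lemma 5.1 gives the bound in (6) for all $t\le1/(2LR)$. The range $L^{-1/2}\le t\le1/(2LR)$ thus contributes at most $CL^{q/4}$ to (7). By part 2), the remaining range contributes at most $CR^{-2}\le CL$. □

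Let $\zeta_1,\dots,\zeta_n$ be independent random elements, and let $x_i$ be a function of $\zeta_i$. A random variable has *order at most $j$* if it is a finite sum of integrable terms, each depending on at most $j$ of the $\zeta_i$. The next lemma is a version of the block splitting used in [7,11].

**Lemma 5.4.** Suppose that all $x_i$, with at most one exception, satisfy $\mathcal M(\kappa)$. If $F$ has order at most eight and $t\le L^{-1/2}$, then
$$|\mathbb E\,Ff(x)|\le\Phi\,\mathbb E|F|\tag{11}$$
with $\Phi=C(1+t)^{-q/2}$.

**Proof.** We may assume that $J_1,\dots,J_9$ avoid the exceptional index. Each term of $F$ is free of one of these blocks, so $\prod_{b\le9}(1-\mathbb E_b)F=0$. Hence $F=\sum_{b\le9}F_b$, where $F_b=\mathbb E_b\prod_{a<b}(1-\mathbb E_a)F$. The variable $F_b$ does not depend on the block $J_b$, and $\mathbb E|F_b|\le2^8\mathbb E|F|$. Now apply (6). □

In the next two lemmas, $\|A\|_F=1$, and $\Phi$ is any number for which (11) holds for the vectors occurring in the proofs. Apart from one coordinate, these vectors satisfy $\mathcal M(\kappa')$ with $\kappa'$ depending only on $\kappa$. So $\Phi=1$ is always allowed, and $\Phi=C(1+t)^{-q/2}$ is allowed under (5) for $t\le L^{-1/2}$.

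Let $\Pi$ be an orthogonal projection commuting with $A$, and put $A'=(a'_{ij})=A-\Pi A$. Let $x=\eta+\sqrt uZ$, where $0<u\le1$ and $\eta$ is independent of $Z$. We take $\zeta_i=(\eta_i,Z_i)$ and define
$$\ell=\tau A'x+u^{-1/2}\Pi Z,\qquad b=\tau A'-u^{-1}\Pi,$$
$$h_i^\circ=t^2\sum_j(a'_{ij})^2+\Pi_{ii}/u,\qquad h_i=h_i^\circ+t|a'_{ii}| .$$
We have $f(x+z)=f(x+\Pi z)\exp\{\tau z^TA'x+\frac\tau2z^TA'z\}$ and $A'\Pi=0$. Shifting $Z$ by $\Pi z/\sqrt u$ gives
$$\mathbb E_Zf(x+z)=\mathbb E_Z\Big[f(x)\exp\big\{\ell^Tz+\tfrac12z^Tbz\big\}\Big].\tag{12}$$
Let $\Sigma(u)$ be the infimum of $\sum_ih_i^2$ over all such $\Pi$. It is nonincreasing in $u$, and the choice $\Pi=0$ shows that
$$\Sigma(u)\le2(t^2\Lambda_1+t^4\Lambda_2).\tag{13}$$

**Lemma 5.5.** Let $\xi$ and $\xi'$ satisfy $\mathcal M(\kappa)$, with $\mathbb E\xi_i^3=\mathbb E\xi_i'^3=\gamma_i$ for all $i$. Then
$$|\mathbb Ef(\xi)-\mathbb Ef(\xi')|\le C\Phi\int_0^{1/4}\Sigma(u)\,du .$$

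**Proof.** For $0\le u\le1/4$, let $\pi_{i,u}$ be the centred two-point law with variance $1-2u$ and third moment $3\gamma_i(1-u)^2$. Its atoms are bounded by $C$. Let $y_i(u)$ have the law $(1-u)\delta_0+\int_0^u\pi_{i,s}\,ds$. With all ingredients independent, put
$$\eta_i=(1-u)\xi_i+y_i(u),\qquad x_i(u)=\eta_i+\sqrt uZ_i .$$
Then $x(0)=\xi$, and the first three moments of $x_i(u)$ equal $0,1,\gamma_i$ for every $u$.

Let $\phi_i(y)$ be the expectation of $f(x(u))$ with $\eta_i$ replaced by $y$. Differentiation gives $\frac d{du}\mathbb Ef(x(u))=\sum_iD_i\phi_i$, where
$$D_i\phi=\mathbb E\Big[-\xi_i\phi'(\eta_i)+\tfrac12\phi''(\eta_i)+\int\big(\phi((1-u)\xi_i+z)-\phi((1-u)\xi_i)\big)\,\pi_{i,u}(dz)\Big].$$
Since three moments are preserved, $D_i$ vanishes on polynomials of degree at most three.

Fix $\Pi$. For $\eta_i=y$ we have $\|\ell_i\|_4\le C(\sqrt{h_i}+h_i|y|)$, and $|b_{ii}|\le2h_i$. Differentiating (12) at $z=0$ and using (11), we get
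$$|\phi_i^{(j)}(y)|\le C\Phi\,h_i^{j/2}\big(1+\sqrt{h_i}|y|\big)^j\qquad\text{for }j\le4 .\tag{14}$$
Let $\varrho_i$ be $\phi_i$ minus its cubic Taylor polynomial at zero. Then
$$|\varrho_i^{(j)}(y)|\le C\Phi\,h_i^2|y|^{4-j}\qquad\text{for }j=0,1,2.\tag{15}$$
For $\sqrt{h_i}|y|\le1$ this follows from Taylor's formula and (14). For larger $|y|$, bound $\phi_i^{(j)}$ and the derivative of the polynomial separately by (14), and use $j\le4-j$.

Hence $|D_i\phi_i|=|D_i\varrho_i|\le C\Phi h_i^2$. Since $\Pi$ was arbitrary, $|\frac d{du}\mathbb Ef(x(u))|\le C\Phi\,\Sigma(u)$.

Carry out the same construction for $\xi'$. At $u=1/4$, replace the $\eta_i$ by the corresponding $\eta_i'$ one at a time. Their first three moments agree, so by (15) the total change is at most $C\Phi\,\Sigma(1/4)$. The monotonicity of $\Sigma$ completes the proof. □

**Lemma 5.6.** Let $\mathcal M(\kappa)$ hold.

1) $|\varphi(t)-\varphi_0(t)|\le C\Phi\,(t^2+t^4)\Lambda$.

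2) Let $\Pi$ have rank at most eight, and let $\Lambda$ and $\sum_i\Pi_{ii}^2+\|A'\|_F^2$ be at most $L$. Then $|\varphi(t)-\varphi_0(t)|\le C\Phi\,t^2L$ for $t\le L^{-1/2}$.

3) If $\mathbb E\xi_i^3=1$ for all $i$, then for $t\le1$,
$$e^{-\mathrm it\operatorname{tr}A}\big(\varphi(t)-\varphi_0(t)\big)=\frac{\tau^3}{12}\sum_{i\ne j}a_{ij}^3+O(\Lambda_1+\Lambda_2+t^4\Lambda_3).$$

**Proof.** Put $\gamma_i=\mathbb E\xi_i^3$ and $K_0=6\kappa+2$. Let $\mu_i$ be a mixture of the uniform law on $[-K_0,K_0]$, with weight $K_0^{-2}$, and a centred two-point law. Choose the latter so that $\mu_i$ has variance $1/2$ and third moment $\gamma_i$. Its atoms solve $y^2-6\gamma_iy=\frac16(1-K_0^{-2})^{-1}$, so they lie in $[-K_0,K_0]$.

Let $\check\mu_i$ be the reflection of $\mu_i$. For $|s|\le1$, let the $\eta_i$ be independent with laws
$$\mu_{i,s}=\tfrac{1+s}2\mu_i+\tfrac{1-s}2\check\mu_i .$$
Put $x=\eta+Z/\sqrt2$ and $\Psi(s)=\mathbb Ef(x)$. Since $f$ is even, $\Psi$ is an even polynomial. Lemma 5.5 compares $\varphi$ with $\Psi(1)$ and $\varphi_0$ with $\Psi(0)$. Therefore
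$$\varphi-\varphi_0=\int_0^1(1-s)\Psi''(s)\,ds+O\Big(\Phi\int_0^{1/4}\Sigma(u)\,du\Big).\tag{16}$$

The signed measure $\dot\mu_i=(\mu_i-\check\mu_i)/2$ annihilates quadratic polynomials. By Taylor's formula, $\int\phi\,d\dot\mu_i$ is the integral of $\phi'''$ over $[-K_0,K_0]$ against a bounded kernel. On this interval $\mu_{i,s}$ dominates a fixed multiple of Lebesgue measure. Hence
$$\int\phi\,d\dot\mu_i=\mathbb E\,m_i\phi'''(\eta_i)$$
for a function $m_i=m_{i,s}(\eta_i)$ with $|m_i|\le C$ and $\mathbb Em_i=\gamma_i/6$. It follows that $\Psi''(s)=\sum_{i\ne j}\mathbb E\,m_im_j\partial_i^3\partial_j^3f(x)$. By (12) with $u=1/2$,
$$\Psi''(s)=\sum_{i\ne j}\mathbb E\,m_im_jT_{ij}f(x),$$
where $p_i=\ell_i^2+3b_{ii}$ and
$$T_{ij}=\ell_i\ell_jp_ip_j+9b_{ij}(\ell_i^2+b_{ii})(\ell_j^2+b_{jj})+18b_{ij}^2\ell_i\ell_j+6b_{ij}^3 .\tag{17}$$
The variable $m_im_jT_{ij}$ has order at most eight. Since $\eta$ has bounded coordinates, $\|\ell_i\|_8\le C\sqrt{h_i^\circ}$. Also $\sum_j|b_{ij}|^2\le Ch_i^\circ$. By (11), the third term of (17) contributes at most
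$$C\Phi\sum_{i,j}|b_{ij}|^2\sqrt{h_ih_j}\le C\Phi\sum_{i,j}|b_{ij}|^2h_i\le C\Phi\sum_ih_i^2 .\tag{18}$$

*Parts 1) and 3).* Take $\Pi=0$. Then $\partial_if=\ell_if$ and $\partial_i\partial_jf=(\ell_i\ell_j+b_{ij})f$. The first two terms of (17), multiplied by $f$, add up to
$$p_ip_j\,\partial_i\partial_jf+b_{ij}\ell_i(4\ell_j^2+6b_{jj})\,\partial_if+b_{ij}\ell_j(4\ell_i^2+6b_{ii})\,\partial_jf .\tag{19}$$

For a polynomial $F$ in $Z$ of bounded degree, with coefficients depending on $\eta$, put $\partial_i^*F=\sqrt2(Z_iF-\partial F/\partial Z_i)$. Integration by parts gives $\mathbb EF\partial_if=\mathbb Ef\partial_i^*F$. The Hermite expansion gives $\|\partial_i^*F\|_2\le C\|F\|_2$. The operators $\partial_i^*$ commute, and $\partial_i^*F$ has mean zero with respect to $\zeta_i$.

Consider the orthogonal Hoeffding decomposition with respect to $\zeta_1,\dots,\zeta_n$. The variable $\partial_i^*\partial_j^*(m_im_jp_ip_j)$ has components only on sets of at most six indices which contain $i$ and $j$. Each such set occurs for at most $30$ pairs $(i,j)$. Therefore
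$$\Big\|\sum_{i\ne j}\partial_i^*\partial_j^*(m_im_jp_ip_j)\Big\|_2\le C\Big(\sum_{i,j}h_i^2h_j^2\Big)^{1/2}=C\sum_ih_i^2 .$$
In the same way, for fixed $j$,
$$\Big\|\sum_{i:\,i\ne j}\partial_i^*\big(m_im_jb_{ij}\ell_i(4\ell_j^2+6b_{jj})\big)\Big\|_2\le Ch_j\Big(\sum_i|b_{ij}|^2h_i\Big)^{1/2}.$$
By the Cauchy–Schwarz inequality, the sum of these bounds over $j$ is at most $C\sum_ih_i^2$. The last term of (19) is symmetric to the second. Applying (11) and (18), we obtain
$$\Psi''(s)=6\tau^3\sum_{i\ne j}a_{ij}^3\,\mathbb E\,m_im_jf(x)+O\big(\Phi(t^2\Lambda_1+t^4\Lambda_2)\big).\tag{20}$$

Part 1) follows from (11), (13), (16) and (20). For part 3), take $\Phi=1$. Since $\mathbb E|x^TAx-\operatorname{tr}A|\le C$, we have $e^{-\mathrm it\operatorname{tr}A}\,\mathbb E\,m_im_jf(x)=1/36+O(t)$. Insert this into (20) and (16).

*Part 2).* By part 1) we may assume $1\le t\le L^{-1/2}$. For the given $\Pi$,
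$$\sum_ih_i^2\le C(Lu^{-2}+t^4L^2+t^2L)\le CL(u^{-2}+t^2).$$
We use this bound for $u>t^{-2}$ and (13) for $u\le t^{-2}$. This gives $\int_0^{1/4}\Sigma(u)\,du\le Ct^2L$.

At $u=1/2$ we have $\sum_ih_i^\circ\le17$, and hence $\|b\|_F\le C$. By (11), the first, second and fourth terms of (17) contribute at most $C\Phi$ times, respectively,
$$\Big(\sum_i\sqrt{h_i^\circ}\,h_i\Big)^2\le C\sum_ih_i^2,\qquad\sum_{i,j}|b_{ij}|h_ih_j\le C\sum_ih_i^2,$$
$$\sum_{i,j}|b_{ij}|^3\le C\Big(t^3L^{3/2}+\sum_i\Pi_{ii}^2\Big).$$
In the last bound we used $|\Pi_{ij}|\le(\Pi_{ii}+\Pi_{jj})/2$. Together with (18), this gives $|\Psi''(s)|\le C\Phi t^2L$, and (16) proves the assertion. □

For symmetric matrices we shall use the elementary bounds
$$\Lambda(B+B')\le8\big(\Lambda(B)+\Lambda(B')\big),\qquad\Lambda(B)\le3\|B\|_F^2\quad\text{if }\|B\|_F\le1 .\tag{21}$$

**Proof of Theorem 2.1.** Esseen's smoothing inequality, combined with his bound for concentration functions (see Chapters 1 and 5 of [14]), gives for every $T>0$
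$$\Delta\le C\int_0^T|\varphi-\varphi_0|\frac{dt}t+\frac CT\int_0^T|\varphi_0|\,dt.\tag{22}$$

1) Put $L=\Lambda$. If $L>c_0$, the assertion is trivial. Otherwise Lemma 5.6 shows that the range $t\le L^{-1/4}$ contributes to the first integral at most
$$CL\int_0^{L^{-1/4}}(t+t^3)(1+t)^{-q/2}dt\le C\omega_q(L).$$
By (6), applied to $\xi$ and to $Z$, the range $L^{-1/4}\le t\le L^{-1/2}$ contributes at most $CL^{q/8}\le C\omega_q(L)$.

For $q\le4$ take $T=L^{-1/2}$. By (6), the last term of (22) is at most $CL^{1/4}$ if $q\le2$, and at most $CL^{1/2}$ if $q=3,4$. For $q\ge5$ take $T=1/(2L)$. By (6) and (7), both the remaining part of the first integral and the last term are at most $CL$.

2) The matrix $\Pi A=\Pi A\Pi$ has entries bounded by $(\Pi_{ii}+\Pi_{jj})/2$, and its $i$-th row has squared norm at most $\Pi_{ii}$. Hence $\Lambda(\Pi A)\le3\sum_i\Pi_{ii}^2$. By (21),
$$\Lambda\le L:=24\Big(\sum_i\Pi_{ii}^2+\|A'\|_F^2\Big).$$
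Again we may assume $L\le c_0$. Take $q=5$ and $T=1/(2L)$. By part 2) of Lemma 5.6, the range $t\le L^{-1/2}$ contributes at most $CL\int_0^\infty t(1+t)^{-5/2}dt\le CL$. The other terms are bounded as before. □

**Proof of Theorem 3.1.** Let $A=(P-\theta Q)/\|P-\theta Q\|_F$. By (1), $|\mathbb P\{(m1)\}-\alpha|\le\Delta$. We have $\|G\|_F^2=v$ and $\operatorname{tr}(GQ)=\operatorname{tr}G=0$. Therefore
$$A=c_1G/\sqrt v+c_2Q/\sqrt N,\qquad c_1^2+c_2^2=1,\qquad z:=\operatorname{tr}A=c_2\sqrt N .$$
Diagonalising $A$ shows that $\mathbb E\exp\{\pm(Z^TAZ-z)/4\}\le C$. Since $\mathbb P\{Z^TAZ>0\}=\alpha\le1/2$, it follows that $|z|\le C\ln(1/\alpha)$.

A direct calculation gives $G^2=\frac{r_2-r_1}NG+\frac vNQ$. So the $i$-th row of $G/\sqrt v$ has squared norm at most $|g_{ii}|/v+Q_{ii}/N$. As $v\ge1$, we get from (21)
$$\Lambda(A)\le C\big(\mathcal L_\nu+(1+z^2)/N\big).$$
The two nonzero eigenvalues of $A$ have multiplicities $r_1$ and $r_2$. If both multiplicities are at least nine, then $\mathcal R(9,1/9)$ holds, and part 1) of Theorem 2.1 gives (2).

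In every case $\mathcal R(5,1/5)$ holds. If $r_1\le8$, take $\Pi=P$. Then $v\le8$, and
$$\sum_iP_{ii}^2\le2\sum_ig_{ii}^2+\frac{2r_1^2}N,\qquad\|A-PA\|_F^2\le\frac{2r_1+2z^2}N .$$
Part 2) of Theorem 2.1 gives (2). The case $r_2\le8$ is symmetric, because $-G=(Q-P)-\frac{r_2}NQ$.

It remains to prove the leverage bound. Every orthogonal projection satisfies $\sum_{i,j}|\Pi_{ij}|^3\le\sum_i\Pi_{ii}^2$. If $r_1\le r_2$, then $v\ge r_1/2$, and so
$$\mathcal L_\nu\le C\Big(\frac1{r_1}\sum_iP_{ii}^2+\frac{r_1}N\Big).\tag{23}$$
Now use $P_{ii}\le H_{ii}$, $\sum_iP_{ii}=r_1$ and $r_1/N\le k/n\le\max_iH_{ii}$. If $r_1>r_2$, then $\max_iH_{ii}>1/2$, and the bound is trivial. □

**Proof of Corollary 3.2.** Constants may now depend on all the fixed quantities. We have $\sum_iH_{ii}^2=O(B_{n4}n^{-2})$ and $B_{n4}\ge cn$. Under normal errors, the ratio of the density of $\bar M_n(\nu)$ to the $\chi^2_{r_1}$-density is $1+O(1/n)$ on bounded sets. Using the $\chi^2$-quantile therefore amounts to changing $\alpha$ by $O(1/n)$. In both cases (2) and (23) give $\mathbb P\{(m1)\}=\alpha+O(B_{n4}n^{-2})$.

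On (m1) the selection is wrong. Outside (m1) it can be wrong only if some $\nu'\ne\nu$ with $d(\nu')\le d(\nu)$ is admissible. With $P'=H-H_{\nu'}$, this requires $|P'Y|^2\le C|Y|^2/n$. But $|P'X\beta|^2\ge cn$, since $\beta\notin\Theta_{\nu'}$. Hence $|P'\xi|^2\ge cn$ or $|Y|^2\ge cn^2$. By Markov's inequality, both events have probability $O(1/n)$. □

**Proof of Theorem 4.1.** 1) Put $D(t)=e^{-\mathrm it\operatorname{tr}A}(\varphi(t)-\varphi_0(t))$. For a smooth function $\chi$ with compact support in $(0,1)$, and $0<\delta\le1$,
$$\Big|\int\chi(t)D(\delta t)\,dt\Big|\le C_\chi\Delta .\tag{24}$$
This follows by Fubini's theorem and integration by parts, since the total variation of the Fourier transform of $\chi$ is unchanged by rescaling its argument. The three moments $\int t^j\chi(t)\,dt$, $j=2,3,4$, can be prescribed freely.

Let $\xi$ be Rademacher, $t\le1$ and $\Pi=0$, so that $h_i\le2t$. Replace the $\xi_i$ by the $Z_i$ one at a time. At step $i$, let $\phi_i(y)$ be the expectation of $e^{-\mathrm it\operatorname{tr}A}f(x)$ with $x_i=y$. By Taylor's formula, this step contributes $-\phi_i^{(4)}(0)/12+O(h_i^3)$ to $D(t)$. With $S_i=\sum_{j\ne i}a_{ij}x_j$,
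$$\phi_i^{(4)}(0)=3\tau^2a_{ii}^2+6\tau^3a_{ii}\,\mathbb ES_i^2+\tau^4\,\mathbb ES_i^4+O(th_i^2).$$
Moreover, $\mathbb ES_i^4\ge(w_i-a_{ii}^2)^2\ge w_i^2/2-a_{ii}^2$. We sum over $i$ and use (24) to isolate the coefficients of $t^2$ and $t^4$. The result is
$$\delta^2\Lambda_1+\delta^4\Lambda_2\le C\Delta+C\delta(\delta^2\Lambda_1+\delta^4\Lambda_2).$$
A small absolute value of $\delta$ gives the first assertion.

Next take the standardised two-point law with third moment one. Its fourth moment is two. If the off-diagonal entries are nonnegative, then $\Lambda_3\le\Lambda_1+\sum_{i\ne j}a_{ij}^3$. Part 3) of Lemma 5.6 and (24) give
$$\delta^3\Lambda_3\le C(\Delta+\Lambda_1+\Lambda_2)+C\delta^4\Lambda_3 .$$
So $\Lambda_3\le C(\Delta+\Lambda_1+\Lambda_2)$ for this law. Together with the first assertion, this shows that one of the two laws has $\Delta\ge c\Lambda$.

2) Let $V_0,\dots,V_q$ be normalised sums over disjoint groups of $m$ standard normal coordinates, and let $\xi_1$ be one further coordinate, which is Rademacher. Consider the form $Y_q+\lambda\xi_1V_0$, where
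$$Y_q=V_1^2+\dots+V_q^2\quad\text{for }q\le7,\qquad Y_8=V_1V_2+V_3^2+\dots+V_8^2 .$$
After normalisation, $\mathcal R(q,\rho)$ holds with one $\rho$ for all $\lambda\le1$. The distance $\Delta$ does not depend on $m$, and $\Lambda$ is of exact order $\lambda^4$ when $m$ is large enough. We have to compare $Y_q+\lambda U$ for $U=V_0$ and for $U=V_0V_0'$, where $V_0'$ is another independent standard normal variable.

For $q\le7$, dominated convergence gives, as $\lambda\to0$,
$$\lambda^{-q/2}\,\mathbb P\{Y_q+\lambda U\le\lambda y\}\to c_q\,\mathbb E(y-U)_+^{q/2},\qquad c_q>0 .$$
If $q\ne4$, the two limits at $y=0$ differ by the factor $\mathbb E|V_0'|^{q/2}\neq1$. If $q=4$, they cannot agree for all $y$, since the second derivative in $y$ determines the law of $U$. Hence $\Delta\ge c\lambda^{q/2}$ for small $\lambda$.

The characteristic function of $Y_8$ is $\phi(t)=(1+t^2)^{-1/2}(1-2\mathrm it)^{-3}$, and $\operatorname{Im}\phi(t)=-\frac18t^{-4}+O(t^{-5})$ as $t\to\infty$. By the inversion formula, the two distribution functions differ at zero by
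$$\frac1\pi\int_0^\infty\operatorname{Im}\phi(t)\Big[(1+\lambda^2t^2)^{-1/2}-e^{-\lambda^2t^2/2}\Big]\frac{dt}t .$$
The bracket is bounded and equals $(\lambda t)^4/4+O((\lambda t)^6)$. Splitting the integral at $t=1$ and $t=1/\lambda$ shows that this expression equals $-\frac{\lambda^4}{32\pi}\ln\frac1\lambda+O(\lambda^4)$. □

**Proof of Theorem 4.2.** Here $\bar M_n=m^{-1}\sum_{a\le k}S_a^2$, where $S_a$ is the sum of the errors in group $a$.

1) The upper bound is Example 1. Under normal errors, $\bar M_n$ has mean $k$ and variance at most $2k$. By Chebyshev's inequality, all critical values in question lie within $15\sqrt k$ of $k$. Under Rademacher errors, $m\bar M_n$ is an integer. So $\mathbb P\{(m1)\}$ takes at most $30m\sqrt k+2$ values as $\alpha$ runs through an interval of length $0.04$. Hence $e(k,m)\ge0.02/(30m\sqrt k+2)$.

2) We use the classical obstruction from the lattice point problem (compare [8]). Let $\mathsf r_k(j)$ be the number of $z\in\mathbb Z^k$ with $|z|^2=j$. We claim that $\mathsf r_k(j)/j^{k/2-1}$ is unbounded for each $k\le4$.

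For $k=1$ take squares. For $k=4$ and odd $j$, Jacobi's formula shows that the ratio equals $8\sum_{a\mid j}1/a$, which is unbounded. If the ratio were bounded for $k=2$ or $k=3$, the identity $\mathsf r_{k+1}(j)=\sum_a\mathsf r_k(j-a^2)$ would make it bounded for $k+1$, and hence for $k=4$. This proves the claim.

Choose $j\to\infty$ along which the ratio tends to infinity. Choose even $m$ such that $4j/m$ converges to the $0.97$-quantile of $\chi^2_k$. By Stirling's formula, $S_a/2$ takes each integer value in $[-\sqrt j,\sqrt j]$ with probability at least $c/\sqrt m$. Thus
$$m\,\mathbb P\{\bar M_n=4j/m\}\ge c\,\mathsf r_k(j)\,m^{1-k/2}\to\infty .$$
For large $j$, this atom lies strictly between the critical values for $\alpha=0.05$ and $\alpha=0.01$. The critical value is continuous and strictly monotone in $\alpha$, so $e(k,m)$ is at least half the mass of the atom. On the other hand, both bounds of Theorem 3.1 would be $O(1/m)$. □
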